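# EQUIVALENCE OF PATTERNS WITH FEW OCCURRENCES OF ERASING VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider patterns that contain both *erasing* and *nonerasing* variables, and ask how many occurrences of erasing variables can be allowed before equivalence becomes undecidable. For an alphabet of $k\ge2$ letters, the answer is polynomially related to $k$. First, we show that equivalence of patterns with at most $d$ such occurrences has a syntactic characterization, and is decidable in polynomial time for fixed $d$, whenever $k>2d(d+1)(2d+1)$. Then we show that equivalence is undecidable for constant-free patterns with a single erasing variable occurring at most $14k+c$ times, where $c$ is an absolute constant.

2020 *Mathematics Subject Classification.* 68Q45, 68Q32, 03D35.

*Key words and phrases.* Pattern language, Erasing variable, Equivalence problem, Completeness, Undecidability.

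## 1 Introduction.

A *pattern* is a string of constants and variables, and its language consists of the results of replacing the variables by constant strings. In Angluin's *nonerasing* patterns [1] every replacement must be nonempty, while Shinohara's *erasing* patterns [13] admit the empty string. Uemura [14] allowed variables of both kinds in one pattern, and observed that this yields languages belonging to neither of the earlier classes. For *regular* patterns, in which no variable is repeated, he obtained canonical forms by deleting superfluous erasing variables, and characterized containment of languages syntactically over three or more letters.

The present paper asks whether superfluous erasing variables can still be recognized when variables may be repeated. In the simplest case, one erasing variable is inserted at a few places of a nonerasing pattern. Can we decide whether the language has changed?

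Two nonerasing patterns generate the same language only if they agree up to renaming [1]. For erasing patterns, equivalence is decidable if the patterns have no constants [7], or if two letters of the alphabet do not occur in them (see [6, 11]). Thus equivalence of constant-free patterns is decidable as long as all variables are of one kind. Containment is undecidable for both kinds of patterns (Jiang, Salomaa, Salomaa and Yu [7], Freydenberger and Reidenbach [5], Bremer and Freydenberger [3]), and even for constant-free nonerasing patterns over two letters (Saarela [12]). The closest results on equivalence are due to Nowotka and Wiedenhöft. They proved it undecidable for erasing patterns whose variables are restricted by regular languages [9], or by systems of linear inequalities between lengths [10].

Let $\mathcal P_d$ be the set of patterns with at most $d$ occurrences of erasing variables. Constants and nonerasing variables are not restricted. Let $k$ be the size of the alphabet.

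We first prove a counterpart of Uemura's completeness theorem for $\mathcal P_d$, provided that $k>2d(d+1)(2d+1)$. It decides equivalence in polynomial time for fixed $d$. The bound on $k$ is independent of the length of the patterns and the number of their variables, and the patterns may use every letter as a constant.

Next, we show that for every $k\geq2$ it is undecidable whether deleting the only erasing variable of a constant-free pattern changes its language, even if this variable occurs at most $14k+c$ times. Nonemptiness is both a regular constraint and a length constraint. The theorem therefore strengthens both results of Nowotka and Wiedenhöft quoted above: constraints of the form $|x|\ge1$ suffice. It also shows that one cannot decide whether a mixed pattern generates one of Uemura's new languages.

Consequently, over each alphabet a bounded amount of erasing makes equivalence undecidable, but no bound does so over all alphabets. The threshold lies between orders $k^{1/3}$ and $k$. We do not determine its exact order.

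## 2 Patterns, skeletons and branches.

### 2.1 Pattern languages.

We follow the notation of [14]. Let $\Sigma$ be a finite set of constants, or letters, with $\sharp\Sigma=k\ge2$. Let $Y$ and $Z$ be disjoint infinite sets of erasing and nonerasing variables. A pattern is a string over $\Sigma\cup Y\cup Z$. The symbols $y,y_0,y_1,\ldots$ denote erasing variables. *All other named variables in our examples and constructions are nonerasing.*

A *substitution* $\theta$ is a homomorphism on patterns that fixes the constants and sends each nonerasing variable to a pattern containing a symbol of $\Sigma\cup Z$. We write $p\preceq q$ if $p=q\theta$ for some $\theta$, and put $L(p)=\{w\in\Sigma^*\mid w\preceq p\}$. Membership in $L(p)$ is decidable, and $p\preceq q$ implies $L(p)\subseteq L(q)$. The *equivalence problem* asks whether $L(p)=L(q)$.

The finite set $S(p)\subseteq L(p)$ consists of the strings obtained by substituting a letter for each nonerasing variable, and a letter or the empty string $\varepsilon$ for each erasing variable.

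### 2.2 Skeletons and branches.

The *skeleton* $p_{n\varepsilon}$ of $p$ is obtained by deleting all erasing variables. A *branch* of $p$ is obtained by substituting for each erasing variable either $\varepsilon$ or its own new nonerasing variable. Branches are nonerasing patterns, and $L(p)$ is the union of their languages.

The following lemma is essentially Angluin's [1].

**Lemma 2.1.** If $L(p)$ and $L(q)$ have the same shortest strings, then $p_{n\varepsilon}=q_{n\varepsilon}$ up to renaming.

*Proof.* The shortest strings of $L(p)$ are those obtained from $p_{n\varepsilon}$ by substituting single letters. Since $k\ge2$, a position of the skeleton holds a constant exactly when all these strings have that letter there. Two other positions hold the same variable exactly when they agree in each of these strings. □

## 3 Completeness over large alphabets.

Without regularity, semantic containment does not imply $p\preceq q$, however large the alphabet is. For example, let
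$$p=z_0\,z\,yy\,z\,z_1,\qquad q=z_0\,zz\,z_1 .$$
Both branches of $p$ are instances of $q$, and one of them is $q$, so $L(p)=L(q)$. However, $p\not\preceq q$, since the only square in $p$ is $yy$. We therefore compare the branches of $p$ with $q$ separately.

**Lemma 3.1.** Suppose $k>2d(d+1)(2d+1)$. Let $p,q\in\mathcal P_d$ have the same skeleton, and let $r$ be a branch of $p$. Then there is a string $w\in S(r)$ such that $w\in L(q)$ implies $r\preceq q$.

*Proof.* Let $n$ be the length of the skeleton, so that $|r|\le n+d$. Call a variable of $r$ *light* if it occurs at most $d$ times in $r$. Call the other variables of $r$, and all constants, *heavy*. The new variables of the branch are light. Hence the heavy symbols of $r$ and of $q$, read from left to right, form the same string.

For a position $i$ of $q$, let $\nu(i)$ be the number of occurrences of symbols of $\Sigma\cup Z$ to its left, and put
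$$W(i)=\{\nu(i)+1,\ldots,\nu(i)+d+1\}.$$
At least $n-\nu(i)-1$ such occurrences lie to the right of $i$. Thus, in any instance of $q$ of length at most $n+d$, the image of position $i$ lies within $W(i)$. An integer belongs to $W(i)$ for at most $2d+1$ positions $i$, namely at most $d+1$ positions of the skeleton and at most $d$ others.

Two distinct symbols are *linked* in either of the following cases.

(a) There are consecutive occurrences $i,i'$ of a variable in $q$ such that $r$ has one of the symbols at a position in $W(i)$ and the other at a position in $W(i')$.

(b) One is a constant at a position $i$ of $q$, and the other is a light variable occurring in $r$ at a position in $W(i)$.

An occurrence of a light variable lies in $W(i)$ for at most $2d+1$ positions $i$, and each such $i$ contributes at most $2(d+1)$ links. So a light variable is linked to at most $2d(d+1)(2d+1)<k$ symbols. Give each constant its own letter and each heavy variable an arbitrary letter. Then give letters to the light variables in turn, always avoiding the letters already given to linked symbols. We obtain $w\in S(r)$ in which every light variable has a different letter from every symbol linked to it.

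Suppose $w=q\theta$. We identify the positions of $w$ with those of $r$, and say that a position of $q$ *covers* the positions of its image.

Take a variable of $q$, and consider the $j$-th position covered by each of its occurrences. All these positions hold the same letter in $w$. Applying (a) to consecutive occurrences, we obtain:

$(\dagger)$ If one of these positions holds a light variable in $r$, then all of them hold that same variable.

A heavy variable occurs more than $d$ times in $q$, so by $(\dagger)$ it covers no light position. By (b), a constant of $q$ covers no light position either. Each heavy position of $q$ therefore covers at least one heavy position of $r$, and no light one. Since $q$ and $r$ have equally many heavy positions, the $j$-th heavy position of $q$ covers exactly the $j$-th heavy position of $r$. These two positions hold the same symbol.

The remaining variables of $q$ cover only light positions. By $(\dagger)$, all occurrences of such a variable cover equal substrings of $r$. Sending every variable of $q$ to the substring of $r$ that it covers gives $r\preceq q$. □

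**Theorem 3.2.** Suppose $k>2d(d+1)(2d+1)$. For $p,q\in\mathcal P_d$ with the same skeleton, the following are equivalent:
$$\text{(i) } S(p)\subseteq L(q),\qquad \text{(ii) } L(p)\subseteq L(q),\qquad \text{(iii) } r\preceq q\text{ for every branch } r \text{ of } p.$$

*Proof.* Condition (iii) implies (ii) because $L(p)$ is the union of the languages of the branches, and (ii) implies (i). Since $S(r)\subseteq S(p)$ for every branch $r$, Lemma 3.1 shows that (i) implies (iii). □

The assumption on skeletons cannot be omitted, since containment is undecidable already in $\mathcal P_0$ [3, 5]. For equivalence it causes no loss.

**Corollary 3.3.** For fixed $d$ and $k>2d(d+1)(2d+1)$, the equivalence problem for $\mathcal P_d$ is decidable in polynomial time.

*Proof.* By Lemma 2.1, we answer negatively unless the skeletons agree after renaming. If they agree, we test (iii) in both directions. There are at most $2^d$ branches. If $r=q\theta$, the lengths of the images of the variables exceed their least possible values by at most $d$ in total. There are at most $(|q|+1)^d$ ways to choose these lengths, and each choice can be checked directly. □

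Following Angluin [2], call a finite set $T\subseteq L(p)$ a *tell-tale* of $p$ in $\mathcal P_d$ if no $q\in\mathcal P_d$ satisfies $T\subseteq L(q)\subsetneq L(p)$.

**Corollary 3.4.** If $k>2d(d+1)(2d+1)$ and $p\in\mathcal P_d$, then $S(p)$ is a tell-tale of $p$ in $\mathcal P_d$.

*Proof.* If $S(p)\subseteq L(q)\subseteq L(p)$, the two languages have the same shortest strings. Apply Lemma 2.1 and Theorem 3.2. □

## 4 Undecidability with one erasing variable.

In this section, $0$ and $1$ are two letters of $\Sigma$. Each symbol $*$ in a pattern stands for a nonerasing variable that occurs nowhere else.

We use several ideas from earlier reductions. Describing incorrect computations by a finite list of tests goes back to [7, 5], and our device for selecting a test is that of [3]. Variables that stand for letters, with special treatment of their unintended values, appear in [12, 10].

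Two further difficulties arise here. The pattern $q$ that performs the tests must be the skeleton of the pattern $p$ being tested. Moreover, $|p|-|q|$ must stay bounded while the input of the reduction grows. We let a variable $z$ occur many times. If its value is not a computation, a test of bounded size detects this, and the long part of $q$ is matched with its own copy in $p$. If its value is a computation, the many copies of that value provide room for a long test that depends on the input.

### 4.1 Computation strings.

Fix a set $A$ of primes that is many-one complete among the recursively enumerable sets. The next lemma is the standard coding of Minsky [8] and Conway [4].

**Lemma 4.1.** There are positive integers $M\ge3$, $N_0$ and $\alpha_i,\beta_i$ $(1\le i\le M)$ with the following property. The sequence defined by
$$N_{j+1}=\alpha_it+\beta_i\quad\text{when}\quad N_j=Mt+i,\quad 1\le i\le M,$$
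has pairwise distinct terms, and its terms divisible by $5$ are exactly the numbers $5\cdot2^\ell$ with $\ell\in A$.

*Proof.* Take a deterministic register machine, with increments, decrements and zero tests, that runs forever and enumerates $A$. We may assume that, whenever it is in a distinguished output state, its first register holds the enumerated number and all others are empty.

Assign distinct primes to the states and registers, with $5$ for the output state and $2$ for the first register. Code a configuration by the prime of its state times the product of the register primes raised to their contents. Let $N_j$ be the code after $j$ steps, and let $M$ be the product of all the assigned primes.

The residue $i$ of a code modulo $M$ determines the state and which registers are empty. One step therefore multiplies the code by a positive fraction $\rho_i$ whose denominator divides both $M$ and $i$. Put $\alpha_i=\rho_iM$ and $\beta_i=\rho_ii$, taking $\rho_i=1$ for unused residues. A repeated term would make the sequence eventually periodic, and $A$ finite. □

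A *computation string* with *output* $\ell$ is a string
$$10^{N_0}10^{N_1}\cdots10^{N_J}1^5\qquad\text{with } N_J=5\cdot2^\ell .$$
Such a string exists if and only if $\ell\in A$.

**Lemma 4.2.** There is a finite set $\Pi$ of nonerasing patterns with constants $0,1$ such that $w\in\{0,1\}^+$ is a computation string if and only if $w\notin L(\pi)$ for all $\pi\in\Pi$.

*Proof.* We may use erasing variables and pass to branches afterwards. Finitely many patterns of the forms $v$, $vy$ and $yv$, with $v$ constant, describe the nonempty binary strings that do not begin with $10^{N_0}1$ or do not end with $01^5$. Add $y_0110y_1$. The strings not yet described are exactly
$$10^{m_0}10^{m_1}\cdots10^{m_J}1^5,\qquad m_0=N_0,\quad m_j\ge1 .$$
Now add the patterns
$$
\begin{aligned}
&y_0\,1\,y_1^5\,0^i\,1^5 &&(1\le i\le4),\\
&y_0\,1\,y_1^M0^i\,1\,y_1^{\alpha_i}0^{\beta_i+1}\,y_3 &&(1\le i\le M),\\
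&y_0\,1\,y_1^M0^i\,1\,0^s\,1\,y_3 &&(1\le i\le M,\ 1\le s<\beta_i),\\
&y_0\,1\,y_1^My_2^M0^{M+i}\,1\,y_1^{\alpha_i}0^{\beta_i+s}\,1\,y_3 &&(1\le i\le M,\ 0\le s<\alpha_i).
\end{aligned}
$$
Suppose $y_1,y_2$ take values in $0^*$. The first line then says that $5\nmid m_J$. For some $m_j=Mt+i$, the other lines say, respectively, that
$$m_{j+1}>\alpha_it+\beta_i,\qquad m_{j+1}<\beta_i,\qquad \beta_i\le m_{j+1}<\alpha_it+\beta_i .$$
Hence every nonempty binary string other than a computation string is described.

If a computation string were described, the value of $y_1$ or $y_2$ would have to contain $1$. The cube of this value would occur before the final $1^5$, and would contain some substring $10^s1$ at two different places. This is impossible because the $N_j$ are positive and distinct. □

### 4.2 A test consisting of short blocks.

Let $\ell$ be a prime and $n=2^\ell-1$. For an integer $\mu\ge4$, consider the system
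$$
\begin{aligned}
x_{i-1}+s+b_i+x_i'&=\mu, & x_i+2+x_i'&=\mu &&(1\le i\le n),\\
b_i+b_i'+x_n&=\mu, & x_n+3&=\mu &&(3\le i\le n).
\end{aligned}
\tag{1}
$$
Here $x_0=b_1=1$ and $b_2=2$, and the other symbols on the left are unknown positive integers.

The equations imply $b_i\in\{1,2\}$ and $x_i-x_{i-1}=(s-1)+(b_i-1)$. Hence
$$\mu-4=n(s-1)+\sum_{i=1}^n(b_i-1),$$
where the sum lies between $1$ and $n-1$. Conversely, if $n\nmid\mu-4$, we can choose $s$ and the $b_i$ to satisfy this identity. The resulting $x_i$ lie between $1$ and $\mu-3$, so all $x_i'$ and $b_i'$ are positive. Thus (1) is solvable if and only if $n\nmid\mu-4$.

Regard the unknowns as nonerasing variables. For each equation form the *block* $1X01^5$, where $X$ is the concatenation of its left-hand terms and a number $j$ is written $0^j$. For each unknown $x$ form two further blocks, $x01^5$ and $x001^5$. Let $B_1,\ldots,B_h$ be all the blocks, and put
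$$\gamma_\ell=B_1*B_2*\cdots*B_h .$$
This pattern does not depend on $\mu$.

**Lemma 4.3.** Let $w$ be a computation string with output $\ell'$.

(i) If $\ell'\ne\ell$, some substitution sends every block to a substring of $w$.

(ii) If $\ell'=\ell$, no string of $L(\gamma_\ell)$ is a substring of $(0w)^{2h+2}1101$.

*Proof.* Put $\mu=5\cdot2^{\ell'}-1$, so that $w$ ends with $10^\mu01^5$ and $\mu-4=5(2^{\ell'}-1)$. Since $4\nmid\ell$, the number $n$ is coprime to $5$. Therefore $n\mid\mu-4$ if and only if $\ell\mid\ell'$. As $\ell'$ is prime, (1) is solvable if and only if $\ell'\ne\ell$.

(i) Take a solution and substitute $0^j$ for an unknown of value $j$. All values are at most $\mu-1$, so every block becomes a suffix of $w$.

(ii) Suppose there is such a substring. Every occurrence of $01^5$ in $(0w)^{2h+2}1101$ is immediately preceded by $10^\mu$. If the value of an unknown $x$ ended with $10^j$, the blocks $x01^5$ and $x001^5$ would give both $j=\mu$ and $j+1=\mu$. So all unknowns have values in $0^+$. By the other blocks, their lengths solve (1), a contradiction. □

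### 4.3 The reduction.

Put $m=25+\sharp\Pi$, and define the *markers*
$$H_j=01^{m+j+1}0\qquad(1\le j\le9).$$
Let $\tau_1,\ldots,\tau_{m-1}$ be the $8+16+\sharp\Pi$ branches of the following patterns, renamed so that each has its own variables:
$$
\begin{aligned}
\text{(I)}\quad & H_4\,y_0xy_1xy_2\,H_5,\\
\text{(II)}\quad & H_4\,10\,y_0xy_1\,H_5*H_6\,11\,y_2xy_3\,11\,H_7,\\
\text{(III)}\quad & H_6\,11\,\pi\,11\,H_7\qquad(\pi\in\Pi).
\end{aligned}
$$
With new variables, put
$$\tau_0=H_1\,uc_1\cdots c_mu'\,H_2\,uu'\,H_3,\qquad \tau_m=H_8\,g_0g_1\,H_9 .$$

For a pattern $\pi$, let $\pi\langle a,b\rangle$ be the result of replacing its constants $0$ and $1$ by the symbols $a$ and $b$, respectively. Take further variables $e,o,z,f_3,\ldots,f_k$, and define
$$T_0=\tau_0\langle o,e\rangle,\qquad T_i=\tau_i\langle c_i,e\rangle\quad(1\le i\le m),\qquad G=\gamma_\ell\langle g_0,g_1\rangle .$$
For an integer $\lambda$ specified below, let
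$$
\begin{aligned}
D_1&=\bigl(H_11^m01^mH_21^{m+1}H_3\cdot1^\lambda\cdot H_4\,10f_3\cdots f_k\,H_5\cdot1^\lambda\bigr)\langle e,y\rangle,\\
D_2&=\bigl(H_6\,11z11\,H_7\bigr)\langle e,y\rangle,\\
D_3&=\bigl(1^\lambda\cdot1^5\,0\,11\,(f_311)\cdots(f_k11)\cdot1^\lambda\bigr)\langle e,y\rangle,\\
D_4&=H_8\langle c_m,e\rangle\;y^\lambda\,g_0g_1\,y^\lambda\;H_9\langle c_m,e\rangle,\\
D_5&=\bigl(H_8\,01\,H_9\bigr)\langle e,y\rangle .
\end{aligned}
$$
The four displayed powers of exponent $\lambda$ in $D_1$ and $D_3$, and their images under substitutions, are called the first to fourth *pads*. Our pattern is
$$p=y\,e\,o*T_0*T_1*\cdots*T_{m-1}*D_1*D_2*D_3*D_4*G*D_5\,(*\,z)^{2h+2}*o\,e\,y,$$
where the stars in the power are distinct variables as well. Its skeleton is
$$q=e\,o*\underbrace{T_0*T_1*\cdots*T_{m-1}*R_1*eezee*R_3*T_m}*\,G*e^5\,(*\,z)^{2h+2}*o\,e,$$
where $R_j=(D_j)_{n\varepsilon}$ is a string over $e,f_3,\ldots,f_k$. The pattern $q$ does not depend on $\lambda$. We let $\lambda$ be the length of the part marked by the brace, plus $2$.

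The pattern $p$ has no constants, and $y$ is its only erasing variable. We have $\lambda=2k+O(1)$, and $y$ occurs $6\lambda+2k+O(1)=14k+O(1)$ times. The implied constants depend on neither $k$ nor $\ell$.

**Lemma 4.4.** If $\ell\notin A$, then $L(p)=L(q)$.

*Proof.* Clearly $L(q)\subseteq L(p)$. Let $v=p\theta\in\Sigma^*$ and $\iota=y\theta$. If $\iota=\varepsilon$, then $v=q\theta$. So assume $\iota\neq\varepsilon$. We construct $\eta$ with $q\eta=v$.

Put $e\eta=\iota$ and $o\eta=e\theta$. Then $(eo)\eta=(ye)\theta$ is a prefix of $v$, and $(oe)\eta=(ey)\theta$ is a suffix. It suffices to place the images of the remaining displayed pieces of $q$ between these two strings, in order and with nonempty gaps. The stars between the pieces then fill the gaps.

To *select* $i\in\{1,\ldots,m\}$ means to put
$$c_i\eta=e\theta,\qquad u\eta=\iota^{m+1-i},\qquad u'\eta=\iota^i,$$
and to send the following variables to $\iota$: all other $c_j$, all $f_j$, and all variables of $T_j$ with $1\le j<m$ and $j\ne i$. Then $T_0\eta$ is the part of $D_1\theta$ before the first pad, and we place it there. The images of $R_1$, $R_3$ and these $T_j$ are powers of $\iota$. By the choice of $\lambda$, they all fit into any one pad, with nonempty gaps between them and at both ends.

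Whenever we select $i<m$, we let $\eta$ agree with $\theta$ on the variables of $G$, and choose $z\eta$ to be a nonempty prefix of $z\theta$. Then
$$T_m\eta=\iota^{|H_8|}\,(g_0g_1)\theta\,\iota^{|H_9|}$$
can be placed in $D_4\theta$, the string $G\eta$ on $G\theta$, and $e^5\eta=\iota^5$ in $D_5\theta$. Each of the last $2h+2$ occurrences of $z$ is placed in its own copy of $z\theta$. Only the pieces from $T_1$ to $R_3$ remain to be placed.

*Case 1: some letter occurs twice in $(yef_3\cdots f_k)\theta$.* For a suitable branch $\tau_i$ of (I), we can select $i$ and make $T_i\eta$ the string between the first two pads. Put $z\eta=z\theta$. Place $T_1,\ldots,T_{i-1}$ in the first pad, and $T_{i+1},\ldots,T_{m-1},R_1$ in the second. The string $(eezee)\eta=(yyzyy)\theta$ occurs in $D_2\theta$, and $R_3$ goes into the third pad.

If Case 1 does not apply, then $y\theta,e\theta,f_3\theta,\ldots,f_k\theta$ are the $k$ letters of $\Sigma$. Since $q$ has no constants, $L(q)$ is invariant under permutations of $\Sigma$. We may therefore assume that $y\theta=1$ and $e\theta=0$.

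*Case 2: $z\theta$ is not a computation string.* Either $z\theta$ contains one of $f_3\theta,\ldots,f_k\theta$, or it belongs to $L(\pi)$ for some $\pi\in\Pi$. Hence we can select a test of type (II) or (III) and place its image $T_i\eta$ between the first and third pads. Place $T_1,\ldots,T_{i-1}$ in the first pad, and $T_{i+1},\ldots,T_{m-1},R_1$ in the third. Let $z\eta$ be the first letter $a$ of $z\theta$. Whatever $a$ is, $(eezee)\eta=11a11$ occurs between the third and fourth pads. Place $R_3$ in the fourth pad.

*Case 3: $z\theta$ is a computation string $w$.* Its output belongs to $A$, and so differs from $\ell$. Select $m$, and put $z\eta=1$, $g_0\eta=0$ and $g_1\eta=1$. All pieces from $T_1$ to $R_3$ fit into the first pad, and $T_m\eta=D_5\theta$.

After $D_5\theta$ there are $2h+2$ copies of $w$, each preceded by a nonempty string. By Lemma 4.3(i), we can place the $h$ blocks of $G$ in the first $h$ copies. We place $e^5\eta=1^5$ in the next copy. Each of the remaining $h+1$ copies receives two occurrences of $z$, on its first and last letters. □

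**Lemma 4.5.** If $\ell\in A$, then $L(p)\ne L(q)$.

*Proof.* Let $w$ be a computation string with output $\ell$. Define $\theta$ as follows:

- $y$, $o$ and the last star of $p$ are sent to $1$;
- $f_3,\ldots,f_k$ are sent to the distinct letters other than $0,1$;
- $z$ is sent to $w$;
- the first star is sent to $0^K$;
- every other variable is sent to $0$.

Choose $K$ so large that $v=p\theta$ has length less than $2K$. Then
$$v=101\,0^K\cdots H_8\,01\,H_9\,(0w)^{2h+2}\,1101 .$$
The images of $T_0,\ldots,T_{m-1}$ and $G$ contain no two adjacent $1$'s, and the images of the two outer parts of $D_4$ consist of $0$'s. Apart from the markers displayed in $D_1,D_2,D_5$, every maximal run of $1$'s in $v$ has length at most $7$, or $m$, or $m+1$, or at least $\lambda>m+10$. Hence *each marker occurs exactly once in $v$*.

Suppose $v=q\eta$. Since $e$ and $o$ are repeated in $q$, neither $e\eta$ nor $o\eta$ contains $0^K$. The string $e\eta$ is both a prefix and a suffix of $v$, so it is $1$ or $101$. If it were $101$, the beginning of $v$ would give $o\eta\in0^+$, while the end of $v$ would force $o\eta$ to end with $1$. Thus $e\eta=1$. Now $o\eta$ is a prefix of $010^{K-1}$ and a suffix of a string ending with $110$. Hence $o\eta=0$.

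It follows that $T_0\eta$ contains the markers $H_1,H_2,H_3$. By their uniqueness,
$$(uc_1\cdots c_mu')\eta=1^m01^m,\qquad (uu')\eta=1^{m+1}.$$
So each $c_j\eta$ is a single letter, and $c_i\eta=0$ for some $i$. For this $i$, the substring $T_i\eta$ of $v$ belongs to $L(\tau_i)$. Its place is again determined by its markers.

The test $\tau_i$ is not of type (I), because no letter is repeated between $H_4$ and $H_5$. It is not of type (II), because $w$ is binary. It is not of type (III), by Lemma 4.2.

Therefore $i=m$. Then $T_m\eta$ occupies $H_801H_9$, so that $g_0\eta=0$ and $g_1\eta=1$. Since $G$ follows $T_m$ in $q$, the string $G\eta\in L(\gamma_\ell)$ is a substring of $(0w)^{2h+2}1101$. This contradicts Lemma 4.3(ii). □

The pattern $p$ is computable from $\ell$, and inequivalence of patterns is recursively enumerable. Lemmas 4.4 and 4.5 therefore give the following.

**Theorem 4.6.** There is a constant $c$ such that, over every alphabet of $k\ge2$ letters, the following problem is undecidable, and indeed $\Pi^0_1$-complete. Given a constant-free pattern $p$ whose only erasing variable occurs at most $14k+c$ times, decide whether $L(p)=L(p_{n\varepsilon})$.

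**Corollary 4.7.** Let $d\ge14k+c$. No algorithm performs any of the following tasks for all $p\in\mathcal P_d$:

(i) deciding whether $L(p)$ is generated by a purely erasing or a purely nonerasing pattern;

(ii) computing a canonical pattern for $L(p)$, that is, one depending only on the language;

(iii) computing a tell-tale of $p$ in $\mathcal P_d$, given as a complete finite list.

*Proof.* Consider the patterns $p$ constructed above. The language $L(p)$ has more than one shortest string, so it is not generated by a purely erasing pattern. By Lemma 2.1, it is generated by a nonerasing pattern if and only if $L(p)=L(p_{n\varepsilon})$. This proves (i). Comparing canonical patterns would decide the same equality, which proves (ii). If $T$ is a tell-tale of $p$, the equality holds if and only if $T\subseteq L(p_{n\varepsilon})$, which proves (iii). □

Finally, $2d(d+1)(2d+1)<4(d+\tfrac12)^3$. Corollary 3.3 and Theorem 4.6 thus combine as follows.

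**Theorem 4.8.** For every $k\ge2$ there is a least number $\delta(k)$ such that the equivalence problem for $\mathcal P_{\delta(k)}$ over $k$ letters is undecidable, and
$$(k/4)^{1/3}-\tfrac12<\delta(k)\le14k+c .$$

## References

[1] D. Angluin: *Finding patterns common to a set of strings*, Journal of Computer and System Sciences, **21**, 46–62, (1980).

[2] D. Angluin: *Inductive inference of formal languages from positive data*, Information and Control, **45**, 117–135, (1980).

[3] J. Bremer and D. D. Freydenberger: *Inclusion problems for patterns with a bounded number of variables*, Information and Computation, **220–221**, 15–43, (2012).

[4] J. H. Conway: *Unpredictable iterations*, Proceedings of the 1972 Number Theory Conference, University of Colorado, 49–52, (1972).

[5] D. D. Freydenberger and D. Reidenbach: *Bad news on decision problems for patterns*, Information and Computation, **208**, 83–96, (2010).

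[6] T. Jiang, E. Kinber, A. Salomaa, K. Salomaa and S. Yu: *Pattern languages with and without erasing*, International Journal of Computer Mathematics, **50**, 147–163, (1994).

[7] T. Jiang, A. Salomaa, K. Salomaa and S. Yu: *Decision problems for patterns*, Journal of Computer and System Sciences, **50**, 53–63, (1995).

[8] M. L. Minsky: *Computation: Finite and Infinite Machines*, Prentice-Hall, (1967).

[9] D. Nowotka and M. Wiedenhöft: *The equivalence problem of E-pattern languages with regular constraints is undecidable*, arXiv:2411.07275, (2024).

[10] D. Nowotka and M. Wiedenhöft: *The equivalence problem of E-pattern languages with length constraints is undecidable*, Proceedings of CPM 2025, LIPIcs, **331**, Article 4, (2025).

[11] E. Ohlebusch and E. Ukkonen: *On the equivalence problem for E-pattern languages*, Theoretical Computer Science, **186**, 231–248, (1997).

[12] A. Saarela: *Hardness results for constant-free pattern languages and word equations*, Proceedings of ICALP 2020, LIPIcs, **168**, Article 140, (2020).

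[13] T. Shinohara: *Polynomial time inference of extended regular pattern languages*, Lecture Notes in Computer Science, **147**, 115–127, (1982).

[14] J. Uemura: *Inference of regular patterns with erasing and nonerasing variables*, (2002).
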